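\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Cu}{\overline{C}}

\begin{document}
\title{Capacity of the Binary Two-hop Channel with a Finite-Battery Energy Harvesting Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay with a battery of size $U$ gains one energy unit from each ``1'' it receives and spends $m$ units on each ``1'' it sends, where $U\ge m\ge2$. For a noiseless first hop and a binary memoryless second hop, Abdollahi Bafghi, Mirmohseni and Aref found an achievable rate and left the converse open. We characterize the capacity as the common limit of two sequences of finite concave programs, whose $k$-th terms enclose it within $\log(U+1)/k$ bits. The earlier rate is the first of the lower bounds. We prove that it is strictly below capacity for every noisy second hop of positive capacity, and we determine exactly when it is optimal for a noiseless one. We then compare the channel with one whose relay knows the message and is charged in every slot. For $U=m$ the two capacities are always equal. For large $m$ and a noiseless or sufficiently clean second hop, they are equal below, and different above, a sharp threshold $U\sim(\pi m^2/\ln m)^{2/3}$. Below the threshold, the noiseless capacity is the logarithm of the largest root of an explicit polynomial. We also give convergent bounds for noise in both hops and random energy loss, when the relay observes the energy it harvests.
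\end{abstract}

\section{Introduction}
A wireless node without a power supply can run on the energy of the signals it receives. When that node is a relay, each incoming codeword has two jobs: it delivers new data, and it pays for forwarding the old data. The two jobs compete, since the sequence that carries the most energy carries no information. With a finite battery, the energy must also arrive at the right time, so the channel has memory.

Information theory has mostly treated energy harvesting on a single link. Ozel and Ulukus found the Gaussian capacity with unlimited storage \cite{Ozel}. Finite storage was studied by Tutuncuoglu et al.\ through a timing channel \cite{Tutuncuoglu}, and by Shaviv et al.\ \cite{Shaviv} and Mao and Hassibi \cite{Mao} through multi-letter formulas and bounds. More recently, Shemuel et al.\ computed the capacity of the noiseless binary channel with a unit battery to any precision by convex optimization \cite{Shemuel}. In these works the energy comes from an exogenous process.

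Signals that carry both energy and information were studied by Varshney \cite{Varshney}, and Fouladgar et al.\ used run-length limited (RLL) codes for this purpose \cite{FSE}. Shaviv et al.\ considered a transmitter supplied by a separate charger \cite{Remote}, and Zlatanov et al.\ a source supplied by its relay \cite{Zlatanov}.

Reuse of received energy appears in the two-way channel of Popovski et al.\ \cite{Popovski} and in the multi-hop channel of Fouladgar and Simeone, whose relay has unlimited storage \cite{FS}. The work closest to ours is that of Abdollahi Bafghi, Mirmohseni and Aref \cite{AMA17,AMA}, who introduced the binary two-hop channel with a finite battery. Their main theorem \cite[Theorem 1]{AMA} states that, with a noiseless first hop, all rates below
\begin{equation}\label{R0}
R_0=\sup\,\min\{H(A|X,S),\ I(X;Y|S)\}
\end{equation}
are achievable. Here $A$ and $X$ are the inputs of the transmitter and the relay, $Y$ is the receiver's output, and $S$ is the battery level in steady state. The supremum is over the p.m.f.s $p(a,x|s)$ that are positive on all pairs allowed at level $s$. They posed a tight upper bound as an open problem. To our knowledge, neither a better rate nor a converse has appeared since.

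In this paper we supply the converse and the schemes that meet it. The first three results below assume a noiseless first hop.
\begin{itemize}
\item We enclose the capacity $C$ between two finite concave programs $\Cl_k$ and $\Cu_k$ that differ by at most $\log(U+1)/k$, where $\Cl_1=R_0$ (Theorem~\ref{thm:cap}).
\item We prove that $R_0<C$ for every noisy second hop of positive capacity. For a noiseless second hop we give a necessary and sufficient condition for $R_0=C$ (Theorem~\ref{thm:strict}).
\item We ask when the first hop costs nothing, in the sense that $C$ equals the capacity of an informed and continuously charged relay. This always holds for $U=m$ (Theorem~\ref{thm:rll}). For large $m$ and a sufficiently clean second hop, it holds up to the sharp threshold $U\sim(\pi m^2/\ln m)^{2/3}$ (Theorem~\ref{thm:thr}).
\item With noise in both hops and a random harvest observed by the relay, we bound the capacity within $O(\log k/k)$ by a finite program on $k$ slots (Theorem~\ref{thm:gen}).
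\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:cap} contains the capacity theorem and the comparison with $R_0$. Section~\ref{sec:thr} treats the cost of the first hop, and Section~\ref{sec:gen} treats a noisy first hop. Section~\ref{sec:num} gives examples and Section~\ref{sec:con} concludes. The lemmas are proved in the appendices.

\textbf{Notation}: We write $[a:b]=\{a,\dots,b\}$ and $X^n=(X_1,\dots,X_n)$. The logarithm $\log$ is binary, $\ln$ is natural, and $h$ is the binary entropy function. The relation $f\sim g$ means $f/g\to1$. Our $A,X,Y,S_i$ are the $X_1,X_2,Y_3,U_i$ of \cite{AMA}.

\section{System Model}\label{sec:model}
Fix integers $U\ge m\ge2$. In slot $i$ the transmitter sends $A_i\in\{0,1\}$ and the relay sends $X_i\in\{0,1\}$. Until Section~\ref{sec:gen}, the relay receives $A_i$ without error. Its battery level $S_i\in[0:U]$ obeys
\begin{equation}\label{model}
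mX_i\le S_i,\qquad S_{i+1}=\min\{S_i+A_i-mX_i,\ U\}.
\end{equation}
A pair $(a^n,x^n)$ is \emph{feasible from $s$} if it satisfies \eqref{model} with $S_1=s$. Raising $s$ or any $a_i$ preserves feasibility.

The second hop is a binary memoryless channel $W$ from $X_i$ to $Y_i$, with $W(0|0)=q_1$ and $W(1|1)=q_2$. As in \cite{AMA}, we assume $q_1+q_2\ne1$, since otherwise the capacity is zero. The hop is \emph{noiseless} if $q_1=q_2\in\{0,1\}$, and \emph{noisy} otherwise.

A code consists of an encoder $a^n(M)$ for a uniform message $M\in[1:2^{nR}]$, relay maps $x_i(a^{i-1})$ that respect \eqref{model} from a fixed initial level, and a decoder that observes $Y^n$. The capacity $C$ is the supremum of the rates at which the average error probability can be made to vanish.

If the transmitter always sends ``1'', the battery moves on the following graph $\Gc$ with vertex set $[1:U]$. An edge labeled $0$ leads from $v$ to $\min\{v+1,U\}$. For $v\ge m$, an edge labeled $1$ leads from $v$ to $v-m+1$. The graph is strongly connected. Its only loop is at $U$, and it represents an overflow of the battery.

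Let $\Lc_n$ be the set of label sequences of the paths of length $n$ that start at $U$. The relay word of every feasible pair lies in $\Lc_n$, so Fano's inequality gives
\begin{equation}\label{Cstar}
C\le C^*:=\lim_{n\to\infty}\frac1n\max_{X^n\in\Lc_n}I(X^n;Y^n).
\end{equation}
The limit exists by subadditivity. Words of $\Lc_n$ can be concatenated once $U$ zeros are put between them. Hence $C^*$ is the capacity of a relay that knows the message and is charged in every slot.

Let $\ell(x^n)$ be the number of loop steps in the path of $x^n\in\Lc_n$. The path ends at $U+n-m\sum_ix_i-\ell(x^n)\le U$, so
\begin{equation}\label{loops}
\ell(x^n)\ge n-m\sum_i x_i.
\end{equation}

Give the loop a weight $w>0$ and all other edges weight one. Let $\lambda(w)$ be the Perron root of the weighted adjacency matrix. Define polynomials by
\begin{equation}\label{D}
D_n(z)=zD_{n-1}(z)-D_{n-m}(z)\ \ (n\ge1),\qquad D_0=1,\qquad D_n=0\ \ (n<0).
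\end{equation}
The first $U-1$ rows of the matrix force a right eigenvector with eigenvalue $z$ to be proportional to $(D_{v-1}(z))_{v\in[1:U]}$. The last row then reads
\begin{equation}\label{eig}
D_U(z)=wD_{U-1}(z),\quad\text{that is,}\quad (z-w)D_{U-1}(z)=D_{U-m}(z).
\end{equation}

The \emph{Parry chain} with weight $w$ takes an edge $v\to v'$ with probability equal to its weight times $D_{v'-1}(z)/(zD_{v-1}(z))$, where $z=\lambda(w)$ \cite{Parry}. Put $\Lambda(t)=\log\lambda(2^t)$. We use the following standard consequences of the Perron--Frobenius theorem. The function $\Lambda$ is convex and analytic. The chain with $w=2^t$ takes the loop with frequency $\Lambda'(t)$, and its labels have entropy rate $\eta(t)=\Lambda(t)-t\Lambda'(t)$. Finally, by Gibbs' inequality, every random $X^n\in\Lc_n$ satisfies
\begin{equation}\label{gibbs}
H(X^n)+t\,\E\ell(X^n)\le\log\sum_{x^n\in\Lc_n}2^{t\ell(x^n)}=n\Lambda(t)+O(1).
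\end{equation}

Two constants will recur:
\[
\lambda=\lambda(1),\qquad \delta=\Lambda'(0).
\]
By \eqref{eig}, $\lambda$ is the largest real root of $D_U-D_{U-1}$, and $1/\delta=\lambda\,(D_U/D_{U-1})'(\lambda)$. We have $C^*\le\log\lambda<1$, and $C^*=\log\lambda$ for a noiseless second hop.

\section{Two-Hop Energy Harvesting Relay Channel With Finite Battery: Capacity With Noisy Second Hop}\label{sec:cap}
We group slots into frames and regard the relay's causal rule within a frame as a single input letter. This use of code trees for relays follows Kramer \cite{Kramer}. It lets us apply a theorem of Cover and El Gamal \cite[Theorem 1]{CEG}. Consider a memoryless relay channel with finite alphabets, source input $A$, relay input $T$, relay output $Z$ and destination output $Y$. If it is \emph{degraded}, that is, $p(z,y|a,t)=p(z|a,t)p(y|z,t)$, then its capacity is
\begin{equation}\label{ceg}
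\max_{p(a,t)}\min\{I(A;Z|T),\ I(A,T;Y)\}.
\end{equation}
Bounding an entropy rate on both sides by revealing or hiding an initial state is also a classical idea \cite{Birch}.

\subsection{Main result}
Let $\Pc_k$ be the polytope of p.m.f.s of $(S_1,A^k,X^k)$ under which $(A^k,X^k)$ is feasible from $S_1$, and $S_{k+1}$ has the same law as $S_1$. Define
\begin{align*}
H_k&=\sum_{i=1}^kH(A_i|S_1,A^{i-1},X^i),\\
\Cl_k&=\frac1k\max_{\Pc_k}\min\{H_k,\ I(X^k;Y^k|S_1)\},\qquad
\Cu_k=\frac1k\max_{\Pc_k}\min\{H_k,\ I(X^k;Y^k)\}.
\end{align*}
Conditional entropy is concave in the joint p.m.f., and $H(Y^k|X^k)$ is linear in it. So both programs maximize a concave function of at most $(U+1)4^k$ variables. The p.m.f.s allowed in \eqref{R0} are the members of $\Pc_1$ that are positive on all feasible triples. They are dense in $\Pc_1$, and therefore $R_0=\Cl_1$.

\begin{theorem}\label{thm:cap}
With a noiseless first hop, for all $U\ge m\ge2$ and $k\ge1$,
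\[
\Cl_k\le C\le\Cu_k\le\Cl_k+\frac{\log(U+1)}{k}.
\]
In particular, $C=\sup_k\Cl_k=\inf_k\Cu_k$.
\end{theorem}

\begin{IEEEproof}
The last inequality holds because $I(X^k;Y^k)-I(X^k;Y^k|S_1)=I(S_1;Y^k)\le\log(U+1)$.

\textit{Achievability}: The coding step is the following lemma.

\begin{lemma}\label{lem:code}
If the random pair $(A^n,X^n)$ is feasible from $U$, then
\[
(n+U)\,C\ge\min\Big\{\sum_{i=1}^nH(A_i|A^{i-1},X^i),\ I(X^n;Y^n)\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

Fix $P\in\Pc_k$ and draw $S_1$ from its marginal. Then draw $b$ successive blocks of length $k$, each from $P$ conditioned on the current battery level. Every block, together with its starting level, has law $P$. Given that level, it is independent of the past. The resulting pair of length $n=bk$ is feasible from $S_1$, and so also from $U$. Since conditioning reduces entropy,
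\[
\sum_{i=1}^nH(A_i|A^{i-1},X^i)\ge bH_k,\qquad H(Y^n)\ge bH(Y^k|S_1).
\]
Also $H(Y^n|X^n)=bH(Y^k|X^k)$. Applying Lemma~\ref{lem:code} and letting $b\to\infty$ gives $C\ge\Cl_k$.

\textit{Converse}: Take codes of rate $R$ with vanishing error probability, padded with idle slots so that $n=bk$. Let $P_j$ be the law of the $j$-th block together with its starting level, and let $\bar P=\frac1b\sum_jP_j$. Both $X^i$ and $S^i$ are functions of $A^{i-1}$. Fano's inequality, the memorylessness of $W$, and concavity therefore give
\begin{align*}
nR-o(n)&\le\sum_{i=1}^nH(A_i|A^{i-1})\le\sum_{j=1}^bH_k(P_j)\le bH_k(\bar P),\\
nR-o(n)&\le I(X^n;Y^n)\le\sum_{j=1}^bI_{P_j}(X^k;Y^k)\le bI_{\bar P}(X^k;Y^k).
\end{align*}
Each block ends at the level where the next one starts. Hence, under $\bar P$, the laws of $S_1$ and $S_{k+1}$ differ by at most $1/b$ in total variation. A limit point of $\bar P$ as $n\to\infty$ thus lies in $\Pc_k$, and continuity gives $R\le\Cu_k$.
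\end{IEEEproof}

The next theorem settles, for all parameters, whether the first level of this sequence is already optimal.

\begin{theorem}\label{thm:strict}
Let the first hop be noiseless, $U\ge m\ge2$ and $q_1+q_2\ne1$. Then $R_0=C$ if and only if the second hop is noiseless and $\delta\ge\log\lambda$.
\end{theorem}

We first turn Lemma~\ref{lem:code} into a counting bound. For $x^n\in\Lc_n$, let $N(x^n)$ be the number of words $a^n$ such that $(a^n,x^n)$ is feasible from $U$. Given $X^n$, choose $A^n$ uniformly among these words. Since $\sum_iH(A_i|A^{i-1},X^i)\ge H(A^n|X^n)$, we obtain
\begin{equation}\label{count}
(n+U)\,C\ge\min\{\E\log N(X^n),\ I(X^n;Y^n)\}.
\end{equation}

After its initial loop steps, a path from $U$ splits into \emph{cycles}. A cycle is an \emph{excursion}, which leaves $U$ and ends at the first return, followed by a maximal run of $J\ge0$ loop steps. Under the Parry chain with weight $w=2^t$, the cycles are i.i.d.\ and occur at rate $\Lambda'(t)/\E J$. The variable $J$ is independent of the excursion, and $\Pr\{J\ge j\}=(w/\lambda(w))^j$.

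Suppose that we assign to each possible cycle $K\ge1$ transmitter words, each of which makes the cycle feasible from level $U$ and leaves the battery full. The number $K$ may depend on the cycle. Sending ``1'' in all other slots shows that $N(x^n)$ is at least the product of $K$ over the complete cycles of $x^n$. For a noiseless second hop, \eqref{count} and the renewal--reward theorem then give
\begin{equation}\label{cycle}
C\ge\min\Big\{\Lambda'(t)\,\frac{\E\log K}{\E J},\ \eta(t)\Big\}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:strict}]
\textit{Sufficiency}: Let $(S,X)$ follow the stationary Parry chain with $w=1$. Let $A$ be a fair bit on the loop and $A=1$ on all other edges. This law lies in $\Pc_1$, with $H(A|X,S)=\delta$ and $H(X|S)=\log\lambda$. Under the stated conditions, $R_0\ge\log\lambda\ge C$.

\textit{Necessity}: Assume $R_0=C$. We have $R_0<1$ by \eqref{Cstar}, and $R_0>0$ because both terms in \eqref{R0} are positive. Let $P\in\Pc_1$ attain $R_0$, let $(S_i,A_i,X_i)$ be the stationary Markov chain that it generates, and put $f(s)=P(X=1|S=s)$. The first $k$ steps of this chain have a law in $\Pc_k$, with $H_k=kH(A|X,S)\ge kR_0$ and
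\[
I(X^k;Y^k|S_1)=kI(X;Y|S)+\sum_{i=1}^kI(S_i;Y_i|S_1,Y^{i-1}).
\]

Suppose that the last sum is positive for some $k$. Mix in, with a small weight, the member of $\Pc_k$ for which $S_1=U$, $X^k=0$ and $A^k$ is uniform. This member has $H_k=k>kR_0$. By concavity, both terms in the definition of $\Cl_k$ then exceed $kR_0$, which contradicts $R_0=C$.

So all terms of the sum vanish. Since
\[
\Pr\{Y_i=1|S_i,S_1,Y^{i-1}\}=1-q_1+(q_1+q_2-1)f(S_i),
\]
it follows that
\begin{equation}\label{star}
f(S_i)\text{ is almost surely a function of }(S_1,Y^{i-1})\text{ for every }i.
\end{equation}

\begin{lemma}\label{lem:twin}
If $P\in\Pc_1$ satisfies $I(X;Y|S)>0$ and \eqref{star}, then the second hop is noiseless and $H(A|X,S)\le1-m\E X$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:twin}.
\end{IEEEproof}

It remains to show that $\delta\ge\log\lambda$. Our chain has $H(X^n)\ge nH(X|S)\ge nR_0$. By \eqref{loops} and Lemma~\ref{lem:twin}, it also has $\E\ell(X^n)\ge nR_0$. Thus \eqref{gibbs} yields
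\begin{equation}\label{R0ub}
R_0\le\Lambda(t)/(1+t)\qquad\text{for all }t\ge0.
\end{equation}
Suppose $\delta<\log\lambda$, that is, $\Lambda'(0)<\eta(0)$. Since $\Lambda$ is convex and $\Lambda(t)\ge t$, the frequency $\Lambda'(t)$ tends to $1$ as $t\to\infty$, while $\eta(t)\le\log\lambda<1$. So some $t_0>0$ satisfies $\Lambda'(t_0)=\eta(t_0)$. This common value equals $\Lambda(t_0)/(1+t_0)$.

Every excursion ends with the edge $U-1\to U$. The relay is silent in that slot and in the next $J$ slots. If the transmitter sends ``1'' in all earlier slots of the cycle, any nonzero word in these $J+1$ slots fills the battery. We may therefore take $K=2^{J+1}-1$, for which $\E\log K>\E J$.

With this choice, the first term in \eqref{cycle} is continuous in $t$ and exceeds $\Lambda'(t_0)$ at $t=t_0$. The second term is strictly decreasing for $t>0$, because $\eta'=-t\Lambda''$ and $\Lambda$ is convex, analytic and not affine. A value of $t$ slightly below $t_0$ gives $C>\Lambda(t_0)/(1+t_0)$. By \eqref{R0ub} this contradicts $R_0=C$.
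\end{IEEEproof}

\section{Two-Hop Energy Harvesting Relay Channel With Finite Battery: The Cost Of The First Hop}\label{sec:thr}
The bound $C\le C^*$ ignores the fact that the message has to cross the first hop. A transmitter that conveys information must send some zeros, and each zero withholds an energy unit. In this section we study when these zeros cause no loss of rate.

\subsection{Related work}
The sets $\Lc_n$ form a leaky bucket constraint, whose Gaussian counterpart was studied by Jog and Anantharam \cite{Jog}. For $U=m$ it is the $(m-1,\infty)$-RLL constraint: consecutive ones are separated by at least $m-1$ zeros. The capacity of the binary symmetric channel (BSC) under an RLL constraint has been studied through asymptotic expansions \cite{HanMarcus} and dual upper bounds \cite{Thangaraj}, but no closed form is known.

\subsection{Main result}
\begin{theorem}\label{thm:rll}
If the first hop is noiseless and $U=m$, then $C=C^*$ for every second hop. That is, $C$ is the capacity of $W$ under the $(m-1,\infty)$-RLL input constraint.
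\end{theorem}

\begin{IEEEproof}
Take any code for $W$ with codewords in $\Lc_n$.

\textbf{Transmitter}: To convey $x^n$, send ``1'' in slots $j,\dots,j+m-1$ for each $j$ with $x_j=1$, and ``0'' in all other slots. By the RLL constraint, these intervals are disjoint.

\textbf{Relay}: Count the received ones, and send ``1'' in the slot that follows every $m$-th of them.

Starting from an empty battery, the level is exactly $m$ in each slot in which the relay sends ``1''. So the rule is feasible from every initial level. The relay emits $x^n$ with a delay of $m$ slots, and the receiver can use the original decoder. Hence $C\ge C^*$, and \eqref{Cstar} gives equality.
\end{IEEEproof}

In particular, a closed form for the limit in Theorem~\ref{thm:cap} would also give one for the RLL-constrained BSC. For larger batteries, define
\[
U^*(m)=\Big(\frac{\pi m^2}{\ln m}\Big)^{2/3}.
\]

\begin{theorem}\label{thm:thr}
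Let the first hop be noiseless. For every $\varepsilon\in(0,1)$ there is an $m_0$ with the following property. For all $m\ge m_0$ and $U\ge m$, there is a $\gamma=\gamma(m,U)>0$ such that, whenever $q_1,q_2\ge1-\gamma$,
\begin{enumerate}
\item $C=C^*$ if $U\le(1-\varepsilon)U^*(m)$;
\item $C<C^*$ if $U\ge(1+\varepsilon)U^*(m)$.
\end{enumerate}
In particular, for a noiseless second hop, $C=\log\lambda$ in the first range and $C<\log\lambda$ in the second.
\end{theorem}

To reach $\log\lambda$, the transmitter can afford zeros only at the overflow frequency $\delta$. The scheme in the sufficiency part of Theorem~\ref{thm:strict} sends them during the overflows, which yields one bit per overflow. We send them in advance instead, spread over a long interval, and obtain about $\log m$ bits per overflow.

\begin{IEEEproof}
Put $L=\ln m$ and $\kappa=U/m$, so that $U=U^*(m)$ means $\kappa^3=\pi^2m/L^2$. Consider the Parry chain with $w=1$. Let $G$ be the length of the longest final segment of an excursion in which all steps start at vertices above $2m$.

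\begin{lemma}\label{lem:asy}
Along any sequence of pairs $(m,U)$ with $U\ge m\to\infty$:
\begin{itemize}
\item[(a)] $\log\lambda\sim(\log m)/m$;
\item[(b)] if $\kappa\le\sqrt L$, then $\delta\ge m^{-o(1)}$;
\item[(c)] if $\kappa\ge\sqrt L$, then $\delta\sim\pi^2/(\kappa^3L^2)$ and $\Pr\{G\ge m\kappa^3/L\}\to1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:asy}.
\end{IEEEproof}

\textit{Achievability without noise}: Let $U\le(1-\varepsilon)U^*(m)$ with $m$ large. We choose the transmitter words so that
\begin{equation}\label{surplus}
\delta\,\frac{\E\log K}{\E J}>\log\lambda.
\end{equation}
Then \eqref{cycle} with $t=0$ gives $C=\log\lambda$.

If $\kappa^3\le m/L^4$, Lemma~\ref{lem:asy} gives $\delta\ge L^2/m>\log\lambda$. It then suffices to send arbitrary bits on the loop steps and ones elsewhere, so that $K=2^J$.

If $\kappa^3>m/L^4$, put $G_0=m\kappa^3/L>m^2/L^5$ and $J'=\min\{J,m\}$. In a cycle with $G<G_0$, send only ones. In a cycle with $G\ge G_0$, place $J'$ zeros anywhere in the last $G$ slots of the excursion, and send ones elsewhere. During those $G$ slots the true level is at most $m$ below the vertex of $\Gc$. It thus stays above $m$, and the cycle is feasible. The $J\ge J'$ loop steps then refill the battery. So we can take
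\[
K=\binom{G}{J'}\ge(G_0/m)^{J'}.
\]
Now $J$ is independent of $G$, and $\E J'=(1-\lambda^{-m})\E J\sim\E J$. By Lemma~\ref{lem:asy}(c),
\[
\delta\,\frac{\E\log K}{\E J}\ge(1-o(1))\,\delta\log m\ge\frac{1-o(1)}{(1-\varepsilon)^3}\cdot\frac{\log m}{m}.
\]
Together with Lemma~\ref{lem:asy}(a), this proves \eqref{surplus}.

\textit{Achievability with weak noise}: Fix $(m,U)$ satisfying \eqref{surplus}. Cycle lengths have exponential tails, and $\log K\ge0$. Apply Chernoff's bound to the total length and to the total $\log K$ of the first $\lfloor\mu n\rfloor$ cycles, with $\mu$ slightly below $\delta/\E J$. It shows that, for some $\sigma>0$, the set
\[
\mathcal B_n=\{x^n\in\Lc_n:\ \log N(x^n)<n(\log\lambda+\sigma)\}
\]
has exponentially small probability under the Parry chain started at $U$. Each word of $\Lc_n$ has probability within constant factors of $\lambda^{-n}$. After decreasing $\sigma$, we therefore have $|\mathcal B_n|\le2^{-\sigma n}|\Lc_n|$ for large $n$.

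Let $q_1,q_2\ge1-\gamma>1/2$. Then $H(X^n|Y^n)\le nh(\gamma)$ for every input law. Comparing a maximizer $X^n$ in \eqref{Cstar} with the uniform law on $\Lc_n$ gives
\begin{equation}\label{weak}
\log|\Lc_n|-nh(\gamma)\le I(X^n;Y^n)\le H(X^n)\le1+\log|\Lc_n|-\sigma n\Pr\{X^n\in\mathcal B_n\}.
\end{equation}
So $\Pr\{X^n\in\mathcal B_n\}\le h(\gamma)/\sigma+o(1)$. For small $\gamma$ and large $n$, it follows that $\E\log N(X^n)\ge n\log\lambda\ge nC^*$. Now \eqref{count} gives $C\ge C^*$.

\textit{Converse}: Let $U\ge(1+\varepsilon)U^*(m)$. By Lemma~\ref{lem:asy}(c), $\delta\le(1+o(1))(1+\varepsilon)^{-3}/m$. By part (a), for large $m$,
\begin{equation}\label{hd}
\delta<1/2\qquad\text{and}\qquad h(\delta)<\log\lambda.
\end{equation}
Fix such a pair $(m,U)$, and suppose that the noiseless capacity is $\log\lambda$. Then there are codes with $H(A^n)\ge H(X^n)\ge n\log\lambda-o(n)$. Let $\alpha_n$ be the expected fraction of zeros in $A^n$.

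By \eqref{model}, $m\sum_iX_i\le U+\sum_iA_i$. So \eqref{loops} gives $\E\ell(X^n)\ge n\alpha_n-U$, and \eqref{gibbs} gives
\[
\limsup_n\alpha_n\le\frac{\Lambda(t)-\Lambda(0)}{t}\qquad(t>0).
\]
Letting $t\downarrow0$, we get $\limsup_n\alpha_n\le\delta$. Since $H(A^n)\le nh(\alpha_n)$, this contradicts \eqref{hd}.

The noiseless capacity is therefore below $\log\lambda$. Noise cannot increase $C$, whereas $C^*\ge\log\lambda-h(\gamma)$ by the first inequality in \eqref{weak}. Hence $C<C^*$ for small $\gamma$.
\end{IEEEproof}

\textit{Remark}: For a noiseless second hop and large $m$, Theorem~\ref{thm:strict} and Lemma~\ref{lem:asy} show that $R_0<C$ as soon as $U\ge(1+\varepsilon)U^*(m)/(\log m)^{1/3}$. So \eqref{R0} reaches the capacity $\log\lambda$ only for a vanishing fraction of the battery sizes below the threshold.

\section{Two-Hop Energy Harvesting Relay Channel With Finite Battery: Two Noisy Hops And Random Energy Loss}\label{sec:gen}
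Now let the first hop be a memoryless channel from $A$ to a pair $Z=(Y_2,E)$ with a finite alphabet. Here $Y_2$ is the received symbol and $E\in\{0,1,\dots\}$ is the harvested energy. We assume that the relay observes both. The battery follows \eqref{model} with $E_i$ in place of $A_i$. The case $E=Y_2$ gives the models of \cite[Sections IV and V]{AMA}, and a random $E$ gives the energy loss of \cite[Section VI]{AMA}.

\subsection{Main result}
A \emph{strategy} of length $k$ is a list $t$ of maps $x_i=t_i(z^{i-1})$ that is feasible from $U$ for every $z^k$. Let $T$ be a random strategy, let $Y^k$ be the output of $W$ for the input $T(Z^k)$, and define
\[
\Gamma_k=\frac1k\max_{p(a^k,t)}\min\{I(A^k;Z^k|T),\ I(A^k,T;Y^k)\}.
\]

\begin{theorem}\label{thm:gen}
In the model of this section, suppose that $\nu=\max_a\Pr\{E\ge1|A=a\}>0$. Then, for all $k\ge1$,
\[
\Gamma_k-\frac{d+2}{k}\le C\le\Gamma_k,\qquad d=\Big\lceil\frac{2(U+\ln k)}{\nu}\Big\rceil.
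\]
\end{theorem}

\begin{IEEEproof}
The channel with inputs $(a^k,t)$ and outputs $(Z^k,Y^k)$ is a degraded relay channel. By \eqref{ceg}, its capacity is $k\Gamma_k$. Cut any code for our channel into frames of $k$ slots. Given its earlier observations, the relay acts in each frame by a rule that is feasible from the current level, and hence from $U$. The code is thus a code for the degraded channel, and $C\le\Gamma_k$.

For the lower bound, precede each frame by $d$ slots in which the relay is silent and the transmitter sends a symbol attaining $\nu$. Let $F$ indicate that at least $U$ energy units arrive in these slots. Chernoff's bound gives $\Pr\{F=0\}\le e^{U-d\nu/2}\le1/k$. The relay runs its strategy if $F=1$ and stays silent otherwise.

These longer frames form a memoryless degraded relay channel. Call its destination output $\tilde Y$. The first term in \eqref{ceg} is unchanged. Since $F$ is independent of $(A^k,T)$, the second term satisfies
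\[
I(A^k,T;\tilde Y)\ge I(A^k,T;\tilde Y|F)-1\ge\Big(1-\frac1k\Big)I(A^k,T;Y^k)-1\ge I(A^k,T;Y^k)-2.
\]
Hence $C\ge(k\Gamma_k-2)/(k+d)$, and the claim follows from $\Gamma_k\le1$.
\end{IEEEproof}

\textit{Remark}: The rates in \cite[Theorems 2 and 3]{AMA} subtract $H(Y_2|A)$ from a term that is at most $h(1/m)$. They give no positive rate when the first hop is a BSC with crossover probability in $[1/m,1/2)$. The capacity is nevertheless positive. To see this, apply \eqref{ceg} to frames of $m$ charging slots and one data slot, where the relay sends its bit only if all $m$ units arrived.

\section{Numerical Results}\label{sec:num}
First let both hops be noiseless and $U=m$. Then $C=\log\lambda$, where $\lambda^{m-1}(\lambda-1)=1$, and $\delta=1/(1+m(\lambda-1))$. The last row below follows from Theorem~\ref{thm:strict}.
\begin{center}
\begin{tabular}{c|ccccc}
$m$&2&3&4&5&6\\\hline
$C$&0.694&0.551&0.465&0.406&0.362\\
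$\delta$&0.447&0.417&0.397&0.381&0.369\\
$R_0=C$?&no&no&no&no&yes
\end{tabular}
\end{center}

Next let the second hop be a BSC with $q_1=q_2=(1+\epsilon)/2$ and capacity $C_W$, and let $\epsilon\to0$. (See \cite{Pfister} for high-noise expansions in general.) For fixed $k$, the joint law of the outputs differs from the product of its marginals by $O(\epsilon^2)$. So, uniformly in the input law,
\[
I(X^k;Y^k)=\sum_iI(X_i;Y_i)+O(\epsilon^4)=C_W\Big(4\sum_i\operatorname{Var}X_i+o(1)\Big).
\]
Every law in $\Pc_1$ has $\E X\le1/m$, which bounds $\Cu_1$. In the other direction, take a positive law in $\Pc_1$ with $\E X$ close to $1/m$. Its chain is irreducible and aperiodic, so $\E\operatorname{Var}(X_i|S_1)\to\operatorname{Var}X$. Its $H_k$ is positive and does not depend on $\epsilon$. Theorem~\ref{thm:cap} with large $k$ then gives, for every $U\ge m$,
\[
C/C_W\to4(m-1)/m^2.
\]

For $U=m$, each ``1'' of the relay is followed by at least $m-1$ slots at levels below $m$. With $p=P(X=1|S=m)$, this gives $P(S=m)\le1/(1+(m-1)p)$. Therefore
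\[
\limsup_{\epsilon\to0}\frac{R_0}{C_W}\le\max_p\frac{4p(1-p)}{1+(m-1)p}=\frac{4}{(1+\sqrt m)^2}.
\]
For $U=m=4$, the capacity thus exceeds $R_0$ by a factor of at least $27/16$ in this limit.

\section{Discussions and Conclusions}\label{sec:con}
We characterized the capacity of the binary two-hop channel with a finite-battery relay by convergent bounds with an explicit gap. This answers the upper bound question of \cite{AMA}. We also determined exactly when the rate \eqref{R0} is optimal and, for large $m$ and weak noise, the battery size at which the first hop starts to limit the rate. Three questions remain open.

\textbf{Faster computation}: Our general characterization is not single-letter, and the size of the $k$-th program in Theorem~\ref{thm:cap} is exponential in $k$.

\textbf{Stronger noise}: We gave no explicit values for $m_0$ and $\gamma$ in Theorem~\ref{thm:thr}. For $U>m$ and a fixed noisy second hop, we do not know exactly when $C=C^*$.

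\textbf{Direct link}: A link from the transmitter to the receiver generally destroys degradedness, so our converse does not apply.

\appendices

\section{}\label{app:code}
We prove Lemma~\ref{lem:code}. Use frames of $U+n$ slots. In the first $U$ slots the transmitter sends ones and the relay is silent, which fills the battery. The transmitter then sends a word $a^n$. The relay follows a strategy $t$, that is, a list of maps $x_i=t_i(a^{i-1})$ that is feasible from $U$ for every $a^n$. The frames form a memoryless degraded relay channel with inputs $(a^n,t)$, relay output $a^n$ and destination output $Y^n$. By \eqref{ceg}, every law of $(A^n,T)$ satisfies
\[
(n+U)\,C\ge\min\{H(A^n|T),\ I(A^n,T;Y^n)\}.
\]

Let $p$ be the law given in the lemma. Visit the nodes $a^{i-1}$ of the binary tree in order of depth. At each node draw $T_i(a^{i-1})$ from $p(x_i|a^{i-1},x^{i-1})$ with fresh randomness, where $x^{i-1}$ lists the labels of its ancestors. If the conditioning event has probability zero, use the label $0$. A label $1$ occurs only where $p$ allows it, so $T$ is a strategy.

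Given $T$, draw $A_i$ successively from $p(a_i|A^{i-1},X^i)$, where $X_i=T_i(A^{i-1})$. By the chain rule, $(A^n,X^n)$ has law $p$. Moreover,
\[
H(A^n|T)=-\sum_i\E\log p(A_i|A^{i-1},X^i)=\sum_iH(A_i|A^{i-1},X^i).
\]
Finally, $X^n$ is a function of $(A^n,T)$, and $Y^n$ depends on this pair only through $X^n$. So $I(A^n,T;Y^n)=I(X^n;Y^n)$.

\section{}\label{app:twin}
We prove Lemma~\ref{lem:twin}. All paths below use transitions of positive probability under $P$. By stationarity, the support of $S$ splits into closed communicating classes. The level rises by at most one per slot, so each class is an interval $[\alpha:\beta]$. For the same reason, every $s\in[\alpha:\beta-1]$ has a transition to $s+1$, on which $X=0$. Since $m\ge2$, sending $X=1$ strictly lowers the level. Hence $f(\alpha)=0$, and $f(\beta)>0$ if $\alpha<\beta$.

Call two levels $s<s'$ \emph{twins} if they end two paths that start at the same level and can produce the same output sequence. By \eqref{star}, twins have the same value of $f$. If twins take transitions with the same value of $X$, their successors are equal or are twins.

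Let $s<s'$ be twins in $[\alpha:\beta]$. Moving both upward gives $f(\beta)=f(s+\beta-s')<1$. So $\beta$ has a transition with $X=0$, which must be a loop. Continuing upward with this loop, we see that
\begin{equation}\label{up}
s+j\ \text{ and }\ \min\{s'+j,\beta\}\ \text{ are twins for }0\le j<\beta-s.
\end{equation}
Consequently $f=f(\beta)>0$ on $[s:\beta]$.

Suppose that the second hop is noisy. Then some output letter is possible under both inputs, so any two paths of equal length can produce the same output. Since $I(X;Y|S)>0$, some level has $0<f<1$. Its successors under $X=0$ and $X=1$ are twins, so the top $\beta$ of its class has a loop. There are then paths of equal length from $\beta$ to $\alpha$ and from $\beta$ to $\beta$. This gives $f(\beta)=f(\alpha)=0$, a contradiction. So the second hop is noiseless.

We prove the entropy bound on each class separately. Suppose that the class has twins, and choose twins $s<s'$ with $s$ as small as possible. Both levels allow $X=1$, with successors $s-m+a$ and $s'-m+a'$. The first successor is below $s$, so by minimality the two coincide. This forces $s'=s+1$, and it forces $a'=0$ on every transition with $X=1$ from $s+1$.

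If $s+2\le\beta$, then $s+1$ and $s+2$ are twins by \eqref{up}. Their successors under $X=1$ are distinct, and the lower one is $s+1-m<s$. This contradicts minimality. So the only twins are $\beta-1$ and $\beta$, and $A=0$ whenever $S=\beta$ and $X=1$.

Put $\beta'=\beta-1$ if the class has twins, and $\beta'=\beta$ otherwise. If $(S,X)=(s,x)$ does not determine $A$, the two successors are equal or are twins. Either case requires $x=0$ and $s\ge\beta'$. Hence, within the class,
\[
H(A|X,S)\le\Pr\{S\ge\beta',\ X=0\}.
\]
On the other hand, the increment of $\min\{S,\beta'\}$ in one slot is at most
\[
1-mX-\mathbf 1\{S\ge\beta',\ X=0\}.
\]
For $S=\beta>\beta'$ and $X=1$ this uses $A=0$, and the other cases are immediate. By stationarity the increment has mean zero. So $H(A|X,S)\le1-m\E X$ within the class. Averaging over the classes completes the proof.

\section{}\label{app:asy}
We prove Lemma~\ref{lem:asy}. Put $\lambda_\infty=m(m-1)^{1/m-1}$, so that $\lambda_\infty^m\le em$ and $\lambda_\infty^m\sim em$. The adjacency matrix of $\Gc$ multiplies each entry of the vector $((m-1)^{v/m})_v$ by at most $\lambda_\infty$. Hence $\lambda\le\lambda_\infty$.

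For $n<U$, let $\rho_n$ be the spectral radius of the subgraph of $\Gc$ on $[1:n]$. The argument for \eqref{eig}, with $w=0$, shows that $\rho_n$ is the largest real root of the monic polynomial $D_n$. By the Perron--Frobenius theorem,
\[
\rho_1\le\dots\le\rho_{U-1}<\lambda\le\lambda_\infty.
\]

\textit{Part (a)}: We have $\lambda^m\le em$, and so $\lambda-1=O(L/m)$. The loop and the circuit of length $m$ through $U$ give $\lambda^{m-1}(\lambda-1)\ge1$. Thus $\lambda^m$ is at least a constant times $m/L$, which proves (a).

\textit{Part (b)}: Put $g_n=D_n(\lambda)/D_{n-1}(\lambda)>0$ for $n\in[1:U]$. By \eqref{D}, $g_n=\lambda$ for $n<m$, and
\[
g_n=\lambda-1/(g_{n-1}\cdots g_{n-m+1})\qquad(n\ge m).
\]
By induction, $g_n$ is nonincreasing. The Parry chain moves from $v<U$ to $v+1$ with probability $g_v/\lambda$. Since $g_U=1$, the product of the $m-1$ smallest of these probabilities is
\[
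\frac{1}{(\lambda-1)\lambda^{m-1}}\ge\frac{1}{\lambda^m\ln\lambda}\ge\frac1{e(L+1)}.
\]
From any vertex, the chain therefore climbs directly to $U$ with probability at least $(e(L+1))^{-2\kappa-1}=m^{-o(1)}$. So the mean excursion length $\tau$ is at most $1+Um^{o(1)}=m^{1+o(1)}$. As $\E J=1/(\lambda-1)\sim m/L$, we get $\delta=\E J/(\E J+\tau)\ge m^{-o(1)}$.

\textit{Part (c)}: Now $\kappa\ge\sqrt L\to\infty$. We estimate $D_n(z)$ for $n$ near $U$ and $z$ just below $\lambda_\infty$.

\textit{Step 1: The dominant roots.} We use a classical trigonometric parametrization of the roots of a trinomial. All estimates are uniform in $0<\varphi\le4/\kappa$. Define $r>0$, $\zeta$, $z$ and $B$ by
\[
r^m=\frac{\sin((1-1/m)\varphi)}{\sin(\varphi/m)},\qquad \zeta=re^{\mathrm i\varphi/m},\qquad z(\varphi)=\zeta+\zeta^{1-m},\qquad B=1-(m-1)\zeta^{-m}.
\]
The choice of $r$ makes $z$ real, and $z(0+)=\lambda_\infty$. The function $r^m/(m-1)$ is analytic in $(\varphi,1/m)$ near the origin, even in $\varphi$, and equal to $1$ at $\varphi=0$. So $B/(\mathrm i\varphi)$ is also analytic there and equals $1$ at $\varphi=0$. It follows that
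\[
r^m\sim m,\qquad \frac{d\ln r}{d\varphi}=O(\varphi/m),\qquad B=\mathrm i|B|e^{-\mathrm i\psi(\varphi)},\qquad |B|\sim\varphi,
\]
where $\psi$ is real, $\psi(0)=0$ and $\psi'=O(1)$. From $dz=B\,d\zeta$ and $\zeta/z\to1$ we obtain
\begin{equation}\label{dz}
\frac{d\ln z}{d\varphi}\sim-\frac{\varphi}{m},\qquad\text{and hence}\qquad z^m\sim em.
\end{equation}

\textit{Step 2: A contour integral.} The generating function of \eqref{D} gives, over a large circle,
\[
D_n(z)=\frac1{2\pi\mathrm i}\oint\frac{y^n\,dy}{y-z+y^{1-m}}.
\]
We shrink the circle to radius $r_1=ze^{-3/(2m)}$, for which $(r_1/r)^m\to e^{-1/2}<2/3$. Write $y=ze^{-u/m}$ with $|\operatorname{Im}u|\le\pi m$. Then $|y|\ge r_1$ means $\operatorname{Re}u\le3/2$. The denominator equals $y\Phi(u)/m$, where
\[
\Phi(u)=m(1-e^{u/m})+mz^{-m}e^u\longrightarrow e^{u-1}-u
\]
locally uniformly. For $\operatorname{Re}u\le3/2$ and large $m$, the second term of $\Phi$ has modulus below $2$. The first has modulus at least $c_1\min\{|u|,m\}$ for an absolute constant $c_1>0$. So the zeros of $\Phi$ in this region stay in a fixed compact set.

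A zero of $e^{u-1}-u$ with $\operatorname{Re}u\le3/2$ has $|u|=e^{\operatorname{Re}u-1}<\pi$, so its argument equals $b=\operatorname{Im}u$. If $b\ne0$, then $|u|=b/\sin b>1$ and $\operatorname{Re}u=b\cot b<1$, which is impossible. The only such zero is thus the double zero $u=1$.

By Hurwitz's theorem, for large $m$ the integrand has exactly two poles in $|y|\ge r_1$. They are $\zeta$ and $\bar\zeta$, and the residue at $\zeta$ is $\zeta^n/B$. The same estimates give $|\Phi(u)|\ge c_2(1+|u|)$ on $\operatorname{Re}u=3/2$, for an absolute constant $c_2>0$. The integral over $|y|=r_1$ is therefore $O(Lr_1^n)$. Since $L(2/3)^{\sqrt L}=o(L^{-2})$, we conclude that
\begin{equation}\label{Dn}
D_n(z(\varphi))=r^n\Big[\frac{2}{|B|}\sin\Big(\frac{n\varphi}{m}+\psi(\varphi)\Big)+o(L^{-2})\Big],\qquad n\ge U-1-3m.
\end{equation}

\textit{Step 3: Rescaling.} The phase $\Theta(\varphi)=(U-1)\varphi/m+\psi(\varphi)$ has $\Theta'\sim\kappa$. So $\Theta(\varphi_0)=\pi$ at a unique $\varphi_0\sim\pi/\kappa$. For $\xi\ge0$ put $\varphi_\xi=\varphi_0(1-\xi/\kappa)$ and $z_\xi=z(\varphi_\xi)$.

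Fix a constant $\xi_1>0$, and let $L^{-2}\le\xi\le\xi_1$ and $j\in[0:3m]$. For $n=U-1-j$ and $\varphi=\varphi_\xi$, the argument of the sine in \eqref{Dn} is $\pi-(1+o(1))\varphi_0(\xi+j/m)$. Also $r^{-j}\sim m^{-j/m}$, and $(U-1)\ln r$ changes by $O(\kappa^{-2})$ between $\varphi_0$ and $\varphi_\xi$. With $c=2r(\varphi_0)^{U-1}$, \eqref{Dn} and \eqref{dz} give, uniformly in $\xi$ and $j$,
\begin{equation}\label{scale}
D_{U-1-j}(z_\xi)\sim c\,m^{-j/m}\Big(\xi+\frac jm\Big),\qquad
\ln\frac{z_\xi}{z_0}\sim\frac{\pi^2\xi}{m\kappa^3}.
\end{equation}
For $0<\varphi\le\varphi_{L^{-2}}$ we have $\min\{\Theta,\pi-\Theta\}\ge\varphi/(2L^2)$, so \eqref{Dn} gives $D_{U-1}(z(\varphi))>0$. Since $\rho_{U-1}<\lambda_\infty$, it follows that $\rho_{U-1}<z_{L^{-2}}$. Thus $D_0,\dots,D_{U-1}$ are positive at all the points $z_\xi$ considered.

\textit{Step 4: The overflow frequency.} Fix $\theta\in[-1/2,1/2]$ and let $w=e^{\theta L/m}$. Then
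\[
z_\xi-w\sim(1-\theta)\frac Lm,\qquad \frac{D_{U-m}(z_\xi)}{D_{U-1}(z_\xi)}\sim\frac{1+\xi}{m\xi}.
\]
By the intermediate value theorem, \eqref{eig} has a solution $z_\xi$ with $\xi\sim1/((1-\theta)L)$. Its eigenvector is positive by Step 3, so this solution is $\lambda(w)$. By \eqref{scale},
\[
\frac{m\kappa^3L}{\pi^2}\,\ln\frac{\lambda(e^{\theta L/m})}{z_0}\longrightarrow\frac1{1-\theta}.
\]
The left side is convex in $\theta$ and the limit is differentiable, so the derivatives at $\theta=0$ converge as well. This says that $\delta\kappa^3L^2/\pi^2\to1$. The case $\theta=0$ also shows that $\lambda=z_\xi$ for some $\xi\sim1/L$.

\textit{Step 5: The end of an excursion.} Let $n=U-2m-1$ and $z>\rho_n$. Consider the paths with steps $+1$ and $1-m$ that start at $v\in[1:n]$ and stay in $[1:n]$ until a final step to $n+1$. Then
\begin{equation}\label{passage}
\sum_{\text{such paths}}z^{-\text{length}}=\frac{D_{v-1}(z)}{D_n(z)}.
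\end{equation}
Indeed, both sides solve the nonsingular system $zF_v=F_{v+1}+F_{v+1-m}$, $v\in[1:n]$, with $F_{n+1}=1$ and $F_v=0$ for $v\le0$.

A given excursion has probability $\lambda^{-\text{length}}/(1-1/\lambda)$. If it avoids the vertex $2m$, it steps to $U-m+1$ and then stays above $2m$ until it reaches $U$. Shift the vertices down by $2m$. By \eqref{passage} and \eqref{scale}, the probability of avoiding $2m$ is
\[
\frac1{\lambda-1}\cdot\frac{D_{U-3m}(\lambda)}{D_{U-2m-1}(\lambda)}\sim\frac mL\cdot\frac3{2m}\longrightarrow0.
\]

Now condition on the event $\mathcal V$ that the excursion visits $2m$. After its last visit it steps to $2m+1$. The rest is a path of length $G$ of the kind in \eqref{passage}, with $v=1$. Path weights factor at that point, so
\[
\E\big[(\lambda/z)^G\,\big|\,\mathcal V\big]=D_n(\lambda)/D_n(z)\qquad(z\ge\lambda).
\]
Take $z=z_{\xi_1}$ and $G_0=m\kappa^3/L$. By \eqref{scale}, $(z/\lambda)^{G_0}\to1$. Markov's inequality and \eqref{scale} with $j=2m$ give
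\[
\Pr\{G\le G_0\,|\,\mathcal V\}\le(z/\lambda)^{G_0}\,\frac{D_n(\lambda)}{D_n(z)}\longrightarrow\frac2{2+\xi_1}.
\]
Since $\xi_1$ is arbitrary and $\Pr(\mathcal V)\to1$, we conclude that $\Pr\{G\ge G_0\}\to1$.

\end{document}
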